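# A cascade of phase transitions in Bayesian nonparametric inference on spillover effects in cluster-randomized trials

Claude

*Autonomous unpublished manuscript*

## Abstract

Nested dependent Dirichlet process mixtures are used to estimate spillover mediation effects in cluster-randomized trials, but it has not been known whether their posterior recovers these effects. We study $n$ clusters of size $n^{\lambda}$ drawn from a Gaussian mixed model with $d$ random effects. The posterior is consistent for $\lambda<2/d$. For larger clusters, with a fixed top-level concentration parameter and known error variance, it passes through infinitely many phase transitions at explicit exponents. Between consecutive transitions, almost every cluster belongs to a latent class of exactly $k$ clusters, and the posterior concentrates at the mean of the solution of a $k$-marginal entropic transport problem. This value is wrong for almost every true coefficient vector. With two mediators, the transitions occur at $\lambda=1,\,6/7,\,4/5,\,10/13,\ldots$ and accumulate at $2/3$. For $\lambda>1$ the limit is explicit and also holds under the default hyperpriors. The posterior can then become certain of a spillover effect that does not exist. Moving the cluster-level coefficients outside the mixture restores consistency.

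## 1 Introduction

A cluster-randomized trial (CRT) can show that an intervention works, and mediation analysis asks how it works. Because members of a cluster interact, the indirect effect has two parts. The individual part is carried by a person's own mediators, and the spillover part by those of the other members (VanderWeele et al., 2013). Ohnishi and Li (2024) extended this decomposition to multiple mediators. To estimate it, they introduced the nested dependent Dirichlet process mixture (nDDPM), a regression version of the nested Dirichlet process (Rodríguez et al., 2008). They established full weak support and suggested on that basis that the posterior can find the truth as data accumulate. Whether it does was left open, and related nested priors remain in use (Ohnishi et al., 2026).

Earlier studies give reasons for both confidence and caution. Dirichlet process mixtures are consistent for densities and conditional densities of fixed dimension (Ghosal and van der Vaart, 2001; Pati et al., 2013). Finite mixtures of exchangeable sequences benefit from longer sequences (Wei and Nguyen, 2022). On the other hand, Dirichlet priors can be inconsistent for a location parameter (Diaconis and Freedman, 1986), for the number of components (Miller and Harrison, 2014), and when the concentration parameter is random (Linero, 2026). Camerlenghi et al. (2019) found that ties across groups make the nested process merge those groups.

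Two papers come closest to our question. Chandra et al. (2023) showed that posterior partitions can degenerate when the dimension grows and the sample size is fixed. Bonhomme et al. (2022) approximated $d$-dimensional heterogeneity in panels of length $N$ by about $N^{d/2}$ groups, the scale that also appears in our consistency theorem. To our knowledge, no earlier result determines the posterior limit of a causal effect under a nested prior when the number and the size of the clusters grow together.

This paper gives that limit. First, we prove a contraction rate for clusters of moderate size. Second, we show that larger clusters force the latent classes to be small, and we compute the limit when they are singletons. Third, in our main theorem, we determine the class size and the limit throughout the intermediate range, apart from the transition points. There are infinitely many transitions, and they occur without any hyperprior on the top-level concentration parameter. Finally, we prove that a simple change to the prior removes the inconsistency. The results also cover ordinary Dirichlet process mixtures of cluster-specific regressions.

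### 1.1 A motivating example

Let two potential mediators be
$$M_{ij}^{(h)}(a)=U_i^{(h)}(a)+e_{ij}^{(h)}(a),\qquad h=1,2,\quad a=0,1,$$
with all terms independent. The errors $e_{ij}^{(h)}(a)$ are uniform on $[-1,1]$. The cluster effects $U_i^{(h)}(a)$ have positive Lipschitz densities on a common compact interval, and treatment shifts their means by $\delta_h$. Under treatment, let
$$Y_{ij}(1,\mathbf m_i)=b_0+u_{i0}+b_{\rm peer}^\top\bar m_{i(-j)}+(b_{\rm own}+u_{i,\rm own})^\top m_{ij}+\varepsilon_{ij}.$$
Here $\bar m_{i(-j)}$ averages the mediators of the other members. The Gaussian random effects and errors are independent of the mediators.

The identifying assumptions of Ohnishi and Li hold in this model. Their exit spillover and exit individual mediation effects are
$$\mathrm{ESME}^{(h)}=\delta_hb_{{\rm peer},h},\qquad \mathrm{EIME}^{(h)}=\delta_hb_{{\rm own},h}.$$
Least squares estimates both consistently. Section 4 describes what the nDDPM reports.

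## 2 Assumptions, Prior, and Estimands

### 2.1 Notation and data structure

We observe $n$ independent clusters of common size $N$, where
$$\log N/\log n\to\lambda\in[0,\infty).$$
Individual $j$ in cluster $i$ has outcome $Y_{ij}$ and regressors $\mathbf c_{ij}=(1,s_i,z_{ij})$. The cluster-level part is $x_i=(1,s_i)\in\mathbb R^r$, with $r\ge2$. The within-cluster part is $w_{ij}=(1,z_{ij})\in\mathbb R^d$, with $d\ge1$. For a coefficient vector $\theta=(\theta_0,\theta_s,\theta_z)$, put
$$\theta_x=(\theta_0,\theta_s),\qquad L_s\theta=(\theta_0+s^\top\theta_s,\ \theta_z).$$
Then $\mathbf c_{ij}^\top\theta=w_{ij}^\top L_{s_i}\theta$, so a single cluster is informative only about $L_{s_i}\theta$. Let $S_i=N^{-1}\sum_jw_{ij}w_{ij}^\top$.

**Assumption 1 (Design).** The cluster designs are independent, identically distributed and uniformly bounded. The matrix $\Lambda_n=\mathbb E[\mathbf c_{ij}\mathbf c_{ij}^\top]$ does not depend on $j$, and $\Lambda_n\succeq c_0I$ for a constant $c_0>0$. The law $\mu_n$ of $s_i$ converges weakly to $\mu$. If $\lambda>0$, then $S_i\succeq c_0I$ with probability $1-o(1/n)$.

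**Assumption 2 (Gaussian mixed model).** The outcomes are
$$Y_{ij}=\mathbf c_{ij}^\top b_n+w_{ij}^\top u_i+\varepsilon_{ij},$$
where $b_n\to b$. The variables $u_i\sim\mathrm N(0,\Omega)$ and $\varepsilon_{ij}\sim\mathrm N(0,1)$ are independent of one another and of the design, and $\Omega$ is positive definite.

These assumptions allow a treatment indicator among the regressors. The next one is needed only in Section 3.3.

**Assumption 3 (Continuous cluster-level regressors).** The laws $\mu_n$ and $\mu$ have uniformly bounded Lebesgue densities, and $\|\mu_n-\mu\|_{\rm TV}=o(1/\log n)$.

### 2.2 The nested prior

We consider the linear-atom outcome model of Ohnishi and Li (2024, Section 3.1.2), with an intercept:
$$\mathcal Q\sim\mathrm{DP}\{\alpha,\mathrm{DP}(\beta,G_0)\},\qquad F_i\mid\mathcal Q\sim\mathcal Q,\qquad(\theta_{ij},\sigma_{ij}^2)\mid F_i\sim F_i,$$
$$Y_{ij}\sim\mathrm N(\mathbf c_{ij}^\top\theta_{ij},\sigma_{ij}^2),\qquad G_0=\mathrm N(0,\Sigma_n)\otimes H.$$
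We assume $\Sigma_n\to\Sigma\succ0$ and allow the following choices.

- The law $H$ is inverse gamma or, in the *known-variance* case, the point mass at one.
- The parameter $\alpha$ is fixed or has a gamma prior.
- The parameter $\beta$ has an independent gamma prior, or $\beta=0$. The latter means that each $F_i$ is a single atom, which gives the ordinary Dirichlet process mixture of regressions.

Clusters with the same $F_i$ form a *class*.

### 2.3 The g-computation functional

The g-computation algorithm changes regressors while holding the sampled coefficients fixed. It therefore evaluates a common shift in the regressors through the average coefficient
$$\bar\theta=\frac1{nN}\sum_{i,j}[\theta_{ij}],\qquad[\theta]=\theta\,1\{|\theta|\le\log^3n\}.$$
The trimming is a technical convention that prevents a vanishing fraction of extreme draws from determining the average. The prior is not truncated.

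An event is *negligible* if its posterior probability tends to zero in probability. The posterior *concentrates at* $\theta^*$ if $\{|\bar\theta-\theta^*|>\epsilon\}$ is negligible for every $\epsilon>0$.

## 3 Limits of the Posterior

Proofs are given in the Appendix.

### 3.1 Clusters of moderate size

**Theorem 1 (Consistency).** *Under Assumptions 1 and 2, if $\lambda<2/d$, then for some constant $C$ the event*
$$|\bar\theta-b_n|>C\,N^{d/4}n^{-1/2}(\log n)^{d+2}$$
*is negligible.*

For bounded $N$ this is the parametric rate up to logarithms. The proof also applies to singular $\Omega$, with $d$ replaced by its rank.

### 3.2 Fragmentation of the classes

Each cluster determines $d$ coefficients to accuracy $N^{-1/2}$. A single regression can fit $j$ clusters in general position only if these coefficients satisfy
$$D_j=(j-1)(d-1)+(j-r)_+$$
linear constraints. About $n^jN^{-D_j/2}$ sets of $j$ clusters do so. There are enough such sets to cover the sample when $\lambda$ is below
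$$\lambda_j=\frac{2(j-1)}{D_j}.$$
We set $\lambda_j=\infty$ if $D_j=0$. Thus $\lambda_2=\cdots=\lambda_r=2/(d-1)$, and after that $\lambda_j$ decreases strictly to $2/d$. For $\lambda>2/d$, define
$$k(\lambda)=\max\{j:\lambda\le\lambda_j\}.$$
This integer is either $1$ or at least $r$. The next theorem shows that the inner mixtures cannot get around the constraints.

**Theorem 2 (Fragmentation).** *Suppose that Assumptions 1 and 2 hold and $\lambda>2/d$.*

*(a) For some $c>0$, outside a negligible event, at most $n^{1-c}$ clusters lie in classes larger than $k(\lambda)$.*

*(b) If $d\ge2$ and $\lambda>2/(d-1)$, the posterior concentrates at*
$$\theta_1^*(b)=\int\Sigma L_s^\top(L_s\Sigma L_s^\top)^{-1}L_s\,b\ d\mu(s).$$

For $\Sigma=\tau^2I$, this limit has individual-level part $b_z$ and cluster-level part
$$\mathbb E_\mu\!\left[\frac{xx^\top}{|x|^2}\right]b_x,\qquad x=(1,s).\tag{1}$$
The matrix in (1) has trace one, whereas the identity has trace $r$. It does not depend on $\tau$, so a more diffuse base measure does not help.

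### 3.3 The cascade

Let $R_k=\mathrm N(0,\Sigma)\otimes\mu^{\otimes k}$. This is the limiting prior law of a coefficient vector together with the regressors of $k$ clusters. Let $\mathcal C_k(b)$ be the set of laws of $(\theta,s_1,\ldots,s_k)$ under which
$$\big(s_i,\ L_{s_i}(\theta-b)\big)\sim\mu\otimes\mathrm N(0,\Omega),\qquad i=1,\ldots,k.$$
Each member of such a class has the correct distribution. Consider the entropic transport problem
$$J_k(b)=\min_{\gamma\in\mathcal C_k(b)}\mathrm{KL}(\gamma\,\|\,R_k).\tag{2}$$

**Proposition 1 (The limiting values).** *Let $\mu$ have a density and bounded support.*

*(a) Problem (2) has a finite value and a unique minimizer $\gamma_k$. Write $\theta_k^*(b)=\int\theta\,d\gamma_k$. For $k=1$ this agrees with Theorem 2(b).*

*(b) If $v_x\ne0$, the bias $v^\top\{\theta_k^*(b)-b\}$ is strictly decreasing as $b$ moves in the direction $\Sigma v$. In particular, for Lebesgue-almost every $b$ it is nonzero for all $k$.*

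*(c) As $k\to\infty$, $|\theta_k^*(b)-b|=O(k^{-1/2}\log k)$.*

Our main result identifies these values as the limits of the posterior.

**Theorem 3 (Cascade of phase transitions).** *Suppose that Assumptions 1–3 hold, the variance is known and $\alpha$ is fixed. Let $k\ge r$ and $\lambda_{k+1}<\lambda<\lambda_k$. Outside a negligible event, all but $O(n/\log n)$ clusters lie in classes of size exactly $k$. The posterior concentrates at $\theta_k^*(b)$.*

The limit is therefore a step function of $\lambda$ that does not depend on $\alpha$. By Proposition 1, for almost every $b$ it takes infinitely many values on $\lambda>2/d$, and every cluster-level coefficient is wrong on every step.

The source of the bias is visible in $\mathcal C_k(b)$, which does not require $\theta$ to be independent of $s_i$. A small class can select members whose regressors suit its coefficient vector, at a bounded cost in entropy. The posterior thus creates a dependence between class and regressors that is absent from both the prior and the truth.

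A hyperprior on $\alpha$ does not restore consistency.

**Proposition 2 (Random concentration).** *In the setting of Theorem 3, give $\alpha$ a gamma prior instead. Let $v$ select one coordinate of $\theta_s$, and fix any $b^0$. If $b=b^0+t\Sigma v$ with $t$ sufficiently large, then $\{v^\top\bar\theta\ge v^\top b-1\}$ is negligible.*

### 3.4 A consistent specification

Semiparametric mixed models often keep regression coefficients outside the nonparametric component (Kleinman and Ibrahim, 1998; Ho et al., 2013). It is enough to do this for the cluster-level coefficients. Let $\iota u=(u_1,0,u_2,\ldots,u_d)$, with zeros in the $s$-block, and set
$$\theta_{ij}=(\xi,0)+\iota\theta'_{ij}.\tag{3}$$
The common vector $\xi\in\mathbb R^r$ has a uniform prior on a ball whose interior contains $b_x$. Independently, the $\theta'_{ij}$ follow the nested prior with base measure $\mathrm N(0,\tau^2I_d)$.

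**Theorem 4 (Shared cluster-level coefficients).** *Suppose that Assumptions 1 and 2 hold, the variance is known and $\alpha$ is fixed. Under (3), the posterior of $\xi_s$ concentrates at $b_s$ for every $\lambda\ne2/d$.*

## 4 Consequences for Mediation Analysis

Return to Section 1.1, and fit the outcome model to the $n$ treated clusters with base measure $\mathrm N(0,\tau^2I)$ for the coefficients. Put
$$s_i=\frac1{N-1}\sum_jM_{ij},\qquad z_{ij}=M_{ij},\qquad\theta_s=\theta_{\rm peer},\qquad\theta_z=\theta_{\rm own}-\frac{\theta_{\rm peer}}{N-1}.$$
This is an exact reparametrization, and it is the reason we let $b_n$ and $\Sigma_n$ vary with $n$. For $\lambda>0$, Assumptions 1–3 hold with $r=d=3$, $\Sigma=\tau^2I$ and $\|\mu_n-\mu\|_{\rm TV}=O(N^{-1/2})$.

Suppose that the analyst knows the mediator distributions. Apart from Monte Carlo error, the g-computation draw of $\mathrm{ESME}^{(h)}$ is then $\delta_h\bar\theta_{s,h}$. With fixed $\alpha$ and known variance, the theorems give the following limits.

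| Cluster size $N=n^\lambda$ | Class size | Limit of $\bar\theta$ |
|---|---|---|
| $\lambda>1$ | 1 | $\theta_1^*(b)$ |
| $6/7<\lambda<1$ | 3 | $\theta_3^*(b)$ |
| $4/5<\lambda<6/7$ | 4 | $\theta_4^*(b)$ |
| $\frac{2k}{3k-2}<\lambda<\frac{2k-2}{3k-5}$, $k\ge5$ | $k$ | $\theta_k^*(b)$ |
| $\lambda<2/3$ | | $b$ |

The constraints in (2) force $\theta^*_{k,z}(b)=b_z$. The individual mediation effects are therefore recovered in every row. For almost every $b$, the spillover effects are recovered only in the last.

The first and last rows also hold under the default gamma and inverse gamma priors of Ohnishi and Li. Suppose that $\lambda>1$ and there is no spillover, so that $b_{\rm peer}=0$. By (1), the posterior of $\mathrm{ESME}^{(h)}$ concentrates at
$$\delta_h\,b_0\,\mathbb E_\mu\!\left[\frac{s_h}{1+|s|^2}\right].$$
This is nonzero whenever the cluster means of the mediator are positive and $\delta_hb_0\ne0$. Central credible intervals then exclude zero with probability tending to one. Adding a constant to every outcome can reverse the sign of the reported effect.

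The effect of the randomized treatment itself can also be misestimated. In a balanced trial with $s_i$ equal to the treatment indicator, (1) shows that in the range of Theorem 2(b) its posterior concentrates at $(b_0+b_s)/4$. The true effect is $b_s$.

## 5 Concluding Remarks

The nDDPM learns a spillover coefficient by comparing clusters in the same class. Measuring more individuals makes clusters easier to tell apart, so the classes shrink and these comparisons are lost. We have located each stage of this process and identified the value on which the posterior settles. Many small occupied classes are a practical warning sign, and specification (3) avoids the inconsistency.

The results have several limitations. They are asymptotic, assume equal cluster sizes and Gaussian random effects, and concern the posterior without stick-breaking truncation. The negative results assume that all $d$ within-cluster coefficients vary across clusters, so they do not conflict with the simulations of Ohnishi and Li. The exact intermediate limits require known variance and fixed $\alpha$.

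We have not determined the behavior at the transition points or the coverage of credible intervals in the consistent range. Priors with covariate-dependent weights, common atoms or a random base mean are also left for future work.

## Appendix A: Proofs

### A.1 Preliminaries

Write $\ell=\log n$ and $L_i=L_{s_i}$. The positive constants $c$ and $C$ may change from line to line.

Let $\mathbb P$ be the true law of the data. Let $\mathbb M$ be the joint law of the latent variables and the data under the prior, with the designs drawn independently from their true law. Let $\mathcal L_n$ be the density of the data marginal of $\mathbb M$ with respect to $\mathbb P$. For any event $E$ and any event $T$ determined by the data,
$$\mathbb E_{\mathbb P}\big[\Pi(E\mid\text{data})\,1_T\,1\{\mathcal L_n\ge e^{-\Delta}\}\big]\le e^{\Delta}\,\mathbb M(E\cap T),\tag{A1}$$
where $\Pi$ is the posterior. As in Schwartz (1965), we show that $E$ is negligible by bounding $\mathcal L_n$ below and $\mathbb M(E\cap T)$ above, for some $T$ with $\mathbb P(T)\to1$.

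When $S_i$ is invertible, let $\hat\eta_i=(NS_i)^{-1}\sum_jw_{ij}Y_{ij}$. Under $\mathbb P$ and given the design, these vectors are independent, with
$$\hat\eta_i\sim\mathrm N\{L_ib_n,\ \Omega+(NS_i)^{-1}\}.\tag{A2}$$

Given $\alpha$, a partition $\pi$ into classes has prior probability
$$\frac{1}{\alpha^{(n)}}\prod_{B\in\pi}\alpha\,(|B|-1)!,\qquad\alpha^{(n)}=\alpha(\alpha+1)\cdots(\alpha+n-1).\tag{A3}$$
Given $\pi$ and $\beta$, the classes are independent under $\mathbb M$.

Call a configuration *collapsed* if all individuals in each class share one atom. If $\beta\le1/(nN)$, the Pólya urn gives this event probability at least $e^{-1}$. Its prior probability is therefore at least $n^{-C}$, whatever the partition. On this event the atoms are independent draws from $G_0$.

**Lemma 1.** *Under Assumptions 1 and 2, $\mathbb P(\mathcal L_n\ge e^{-\Delta})\to1$ for $\Delta=C\ell^2\min(n,N^{d/2}\ell^{2d})$.*

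*Proof.* Let $a=1/(\ell\sqrt N)$, and let $\phi_V$ denote the $\mathrm N(0,V)$ density. For $V\succeq(c/N)I$, Poisson summation gives
$$\sum_{u\in a\mathbb Z^d}a^d\phi_V(u-y)=1+O(e^{-c\ell^2})$$
uniformly in $y$. Apply this to the conditional law of $u_i$ given the data, which has covariance $(\Omega^{-1}+NS_i)^{-1}$. It follows that we may replace the law of $u_i$ by the law $\varpi\propto\phi_\Omega$ on $\{u\in a\mathbb Z^d:|u|\le\ell\}$, at a total variation cost of $O(ne^{-c\ell^2})$ for the whole sample.

Fix lattice values $u_1,\ldots,u_n$. They induce a partition with $K\le C\min(n,N^{d/2}\ell^{2d})$ classes. By (A3), restricting $\alpha$ to a compact interval if it is random, this partition has prior probability at least
$$e^{-CK\ell}\,\frac{\prod_B|B|!}{n!}\ \ge\ e^{-CK\ell}\prod_i\varpi(u_i).$$
The second inequality holds because a multinomial probability is at most one.

Require also that the configuration is collapsed, with the atom of cluster $i$ within $1/(nN)$ of $(b_n+\iota u_i,1)$. This costs a further factor of at least $e^{-CK\ell^2}$. The resulting events are disjoint for different lattice vectors. On each of them, the law of the data is within total variation $O\{(nN)^{-1/2}\}$ of its true law given $u_1,\ldots,u_n$.

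Summing over lattice vectors, the data marginal of $\mathbb M$ dominates $2e^{-\Delta}\mathbb P'$ for a law $\mathbb P'$ with $\|\mathbb P'-\mathbb P\|_{\rm TV}\to0$. Finally, $\mathbb P(d\mathbb P'/d\mathbb P<1/2)\le2\|\mathbb P'-\mathbb P\|_{\rm TV}$. ∎

### A.2 Proof of Theorem 1

Let $T$ be the event that
$$\max_{i,j}|Y_{ij}|\le\ell\qquad\text{and}\qquad\Big|\frac1{nN}\sum_{i,j}\mathbf c_{ij}Y_{ij}-\Lambda_nb_n\Big|\le\frac{\ell}{\sqrt n}.$$
Then $\mathbb P(T)\to1$. Under $\mathbb M$, condition on all $(\theta_{ij},\sigma_{ij})$. The clusters are then independent, and the errors $\varepsilon_{ij}=Y_{ij}-\mathbf c_{ij}^\top\theta_{ij}$ are symmetric and independent of the design.

Call a cluster *remote* if some $|\theta_{ij}|>C_1\ell$. The regressors are bounded and $\Lambda_n\succeq c_0I$. So for large $C_1$, a remote cluster has some $|Y_{ij}|>\ell$ with probability at least $c$. If more than $C\Delta$ clusters are remote, $T$ has conditional probability at most $e^{-2\Delta}$.

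For a cluster that is not remote, on $T$,
$$\frac1N\sum_j\mathbf c_{ij}Y_{ij}=\frac1N\sum_j\mathbf c_{ij}\big(\mathbf c_{ij}^\top\theta_{ij}+\varepsilon_{ij}1\{|\varepsilon_{ij}|\le C\ell\}\big).$$
The right side is bounded by $C\ell$ and has conditional mean $\Lambda_nN^{-1}\sum_j\theta_{ij}$. By Hoeffding's inequality, on $T$ and outside an event of $\mathbb M$-probability $Ce^{-2\Delta}$,
$$|\Lambda_n(\bar\theta-b_n)|\le C\ell\sqrt{\Delta/n}+C\ell^3\Delta/n.$$
Take $\Delta=CN^{d/2}\ell^{2d+2}\le n^{1-c}$, and apply Lemma 1 and (A1). ∎

### A.3 Proof of Theorem 2

Put $k=k(\lambda)$ and $\rho=n^\epsilon/\sqrt N$, where $\epsilon<\lambda/4$ is small. We use (A1) with $\Delta=Cn\ell^2$.

*Step 1: few sets of $k+1$ clusters fit one regression.* Call a set of clusters *compatible* if some $\theta$ satisfies $|\hat\eta_i-L_i\theta|\le2\rho$ for all its members. The stacked matrix of $j$ clusters has rank at most $\min(j,r)+d-1=jd-D_j$. By (A2), a given set of size $j$ is compatible with conditional probability at most $C\rho^{D_j}$.

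Let $T$ be the event that all $S_i\succeq c_0I$, all $|Y_{ij}|\le\ell$, and there are at most $n^{1-c}$ compatible sets of size $k+1$. Since $\lambda>\lambda_{k+1}$, Markov's inequality gives $\mathbb P(T)\to1$ for small $\epsilon$ and $c$.

*Step 2: most clusters are fitted well.* Under $\mathbb M$, condition on the design and on $F_1,\ldots,F_n$. Let $E_i=\{\theta:|L_i\theta|\le C_1\ell\}$. Call cluster $i$ *well fitted* if
$$F_i(E_i^c)\le N^{-1/2}\qquad\text{and}\qquad\Big|\hat\eta_i-\int_{E_i}L_i\theta\,dF_i\Big|\le\rho.$$
We claim that whenever $S_i\succeq c_0I$,
$$\mathbb M\big(\max_j|Y_{ij}|\le\ell,\ i\text{ is not well fitted}\mid F_i,\text{design}\big)\le e^{-n^\epsilon}.\tag{A4}$$

Suppose first that $F_i(E_i^c)>N^{-1/2}$. For large $C_1$, each $\theta\notin E_i$ has $|w_{ij}^\top L_i\theta|>\ell$ for at least $cN$ indices $j$. The probabilities of the independent events $\{|Y_{ij}|>\ell\}$ therefore sum to at least $c\sqrt N$. This proves (A4) in the first case.

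Suppose next that $F_i(E_i^c)\le N^{-1/2}$. When $|Y_{ij}|\le\ell$, the outcome equals
$$1\{\theta_{ij}\in E_i\}\big(w_{ij}^\top L_i\theta_{ij}+\varepsilon_{ij}1\{|\varepsilon_{ij}|\le C\ell\}\big)+1\{\theta_{ij}\notin E_i\}\,Y_{ij}1\{|Y_{ij}|\le\ell\}.$$
These variables are independent and bounded by $C\ell$. Their means are $w_{ij}^\top\int_{E_i}L_i\theta\,dF_i+O(\ell/\sqrt N)$. Hoeffding's inequality gives the bound $C\exp(-cn^{2\epsilon}/\ell^2)$, which proves (A4).

The clusters are conditionally independent. So the probability that $T$ holds and more than $n^{1-\epsilon/2}$ clusters are not well fitted is at most $2^n\exp(-n^{1+\epsilon/2})$. This event is negligible.

*Step 3: proof of (a).* Take $k+1$ well-fitted clusters with a common $F$, and put $\theta^\dagger=\int_{\cap_iE_i}\theta\,dF$. For each of them,
$$\Big|L_i\theta^\dagger-\int_{E_i}L_i\theta\,dF\Big|\le\frac{C_1(k+1)\ell}{\sqrt N}\le\rho.$$
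Hence the set is compatible.

Now consider a class larger than $k$. If it has at least $k+1$ well-fitted members, each of them lies in a compatible set of size $k+1$. Otherwise it has at most $k$ well-fitted members and at least one other member. Steps 1 and 2 therefore prove (a).

*Step 4: proof of (b).* Here $k=1$. Let $\bar\theta_i=N^{-1}\sum_j\theta_{ij}$. Call a singleton *regular* if all $|\theta_{ij}|\le\ell^3$ and $|\hat\eta_i-L_i\bar\theta_i|\le N^{-1/4}$.

Given $\pi$ and $\beta$, the first condition fails with probability at most $e^{-c\ell^6}$. Suppose that it holds, together with $S_i\succeq c_0I$ and $\max_j|Y_{ij}|\le\ell$. Truncating as in Step 2, both $\hat\eta_i$ and $L_i\bar\theta_i$ are within $N^{-1/4}/2$ of $L_i\int[\theta]\,dF_i$, outside an event of probability $C\exp(-c\sqrt N/\ell^6)$. By independence and (A1), it is negligible that more than $Cn/\ell^4$ singletons are irregular. Outside a negligible event we thus have
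$$\bar\theta=\frac1n\sum_{i\text{ regular}}\bar\theta_i+O(1/\ell).$$

Let $K_i=\Sigma_nL_i^\top(L_i\Sigma_nL_i^\top)^{-1}$, and write $\bar\theta_i=K_iL_i\bar\theta_i+\bar\theta_i^\perp$. An atom $\theta$ of a singleton enters the likelihood only through $L_i\theta$. Under $G_0$, this vector is independent of $\theta-K_iL_i\theta$. Given the data and all ties, the vectors $\bar\theta_i^\perp$ of the singletons are therefore independent and centered, with bounded second moments.

Their sum is $o(n)$ in posterior probability. By the Cauchy–Schwarz inequality, the same holds after the irregular singletons are removed. Consequently $\bar\theta=n^{-1}\sum_iK_i\hat\eta_i+o(1)$ in posterior probability. By (A2), this average converges to $\theta_1^*(b)$. ∎

### A.4 Proof of Proposition 1

We use the geometry of information projections (Csiszár, 1975). In the variable $\vartheta=\theta-b$, problem (2) minimizes
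$$\mathrm{KL}(\gamma\,\|\,R_k)+b^\top\Sigma^{-1}\mathbb E_\gamma\vartheta+\tfrac12b^\top\Sigma^{-1}b\quad\text{over }\gamma\in\mathcal C_k(0).\tag{A5}$$

*(a)* Draw independently $s\sim\mu$, $u\sim\mathrm N(0,\Omega)$ and $\zeta\sim\mathrm N(\zeta_0,I_{r-1}/k)$, and set
$$\vartheta=(u_1-\zeta^\top s,\ \zeta,\ u_2,\ldots,u_d).$$
Then $L_s\vartheta=u$. Given $\vartheta$, draw $s_1,\ldots,s_k$ independently from the conditional law of $s$. This defines a law $\gamma^0\in\mathcal C_k(0)$ that is equivalent to $R_k$.

Its divergence from $R_k$ is the divergence of the law of $\vartheta$ from $\mathrm N(0,\Sigma)$, plus $k$ times the mutual information between $s$ and $\vartheta$. Conditioning on $s$ bounds the first term by $\frac{r-1}2\log k+C(1+|\zeta_0|^2)$. Conditioning on $\zeta$ and comparing with $\mathrm N(0,\Omega)$ bounds the mutual information by $C\,\mathbb E|\zeta|^2$. Taking $\zeta_0=0$ gives
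$$J_k(b)\le C(1+\log k).\tag{A6}$$

The constraint set is convex and weakly closed. The divergence is strictly convex and has compact level sets. So the minimizer exists and is unique, and it is therefore symmetric in $s_1,\ldots,s_k$. For $k=1$ it retains the $R_1$-conditional law of $\theta$ given $(s,L_s\theta)$, which gives the formula in Theorem 2(b).

*(b)* Let $\gamma$ and $\gamma'$ minimize (A5) for $b$ and $b+t\Sigma v$, where $t>0$. Adding the two optimality inequalities gives $v^\top\mathbb E_{\gamma'}\vartheta\le v^\top\mathbb E_\gamma\vartheta$. By uniqueness, equality requires $\gamma=\gamma'$. Suppose that this happens, and let $f=d\gamma/dR_k$.

We have $f>0$ almost everywhere. Otherwise, mixing in $\gamma^0$ with a small weight $\epsilon$ would change the objective by at most $\gamma^0(f=0)\,\epsilon\log\epsilon+O(\epsilon)<0$.

Let $\psi$ be bounded, with $\mathbb E_\gamma[\psi\mid s_i,L_{s_i}\vartheta]=0$ for every $i$. The laws $(1+\epsilon\psi)\gamma$ are feasible for small $|\epsilon|$. Subtracting the two first-order conditions gives $\mathbb E_\gamma[\psi\,v^\top\vartheta]=0$. By the Hahn–Banach theorem there are functions $\psi_{i,m}$ such that
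$$\sum_{i=1}^k\psi_{i,m}(s_i,x_i^\top\vartheta_x,\vartheta_z)\to v^\top\vartheta\tag{A7}$$
in $L^1(\gamma)$. Along a subsequence, the convergence holds $R_k$-almost everywhere.

Replace $s_i$ in (A7) by an independent copy $s_i'$ and subtract. The vectors $x_i$ and $x_i'$ are linearly independent almost surely, so
$$\psi_{i,m}(s,y,\vartheta_z)-\psi_{i,m}(s',y',\vartheta_z)\to0$$
for almost every $(s,s',y,y',\vartheta_z)$. Applying this twice shows that $\psi_{i,m}(s,y,\vartheta_z)-\psi_{i,m}(s,\tilde y,\vartheta_z)\to0$ almost everywhere.

Now compare (A7) at $(\vartheta_x,\vartheta_z)$ and at $(\tilde\vartheta_x,\vartheta_z)$. We obtain $v_x^\top(\vartheta_x-\tilde\vartheta_x)=0$ almost everywhere, which contradicts $v_x\ne0$. This proves strict monotonicity.

The vector $\theta_k^*(b)-b$ is a supergradient of a finite concave function of $\Sigma^{-1}b$, so it is Lebesgue measurable. Fubini's theorem gives the last assertion.

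*(c)* The matrix $\bar\Lambda=\int L_s^\top L_s\,d\mu$ is positive definite. Under $\gamma_k$ we have $\mathbb E[L_{s_1}^\top L_{s_1}\vartheta]=0$, so
$$\bar\Lambda\,\mathbb E\vartheta=\mathbb E\big[\{\bar\Lambda-\mathbb E(L_{s_1}^\top L_{s_1}\mid\theta)\}\vartheta\big].$$
By symmetry and superadditivity of divergence, the mutual information between $s_1$ and $\theta$ is at most $J_k(b)/k$. By Pinsker's inequality, the matrix in braces has mean square at most $CJ_k(b)/k$. The variational formula for divergence gives $\mathbb E|\vartheta|^2\le C\{1+J_k(b)\}$. The claim follows from the Cauchy–Schwarz inequality and (A6). ∎

### A.5 A matching lemma

Theorem 3 needs a lower bound for $\mathcal L_n$ that is accurate to a factor $e^{o(n)}$. We obtain it by counting weighted matchings. A link between bipartite matchings and entropic transport appears in Harchaoui et al. (2024). Our hypergraph is sparse, and we use a weighted form of the random greedy algorithm analyzed by Bennett and Bohman (2019).

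The *degree* of a vertex is the total weight of the edges containing it. The *codegree* of a pair of vertices is defined in the same way. Parallel edges are allowed.

**Lemma 2.** *Fix $k\ge2$ and $\kappa\in(0,1)$. Suppose that a $k$-uniform hypergraph on $n$ vertices has edge weights $p_e$, degrees in $1\pm n^{-\kappa}$ and codegrees at most $n^{-\kappa}$. For large $n$ there is a random matching $\mathcal M$ with $t^*=\lfloor n(1-\ell^{-2})/k\rfloor$ edges such that, for every edge $e$ and matching $m$,*
$$\Pr(e\in\mathcal M)\le(1+n^{-c})p_e,\qquad\Pr(\mathcal M=m)\le e^{(k-1)n/k+o(n)}\prod_{e\in m}p_e.$$

*Proof.* At each step, choose an edge on the surviving vertices with probability proportional to its weight, and delete its vertices. After $t\le t^*$ steps the surviving set $V_t$ has size $nq_t$, where $q_t=1-kt/n\ge\ell^{-2}$. For every vertex $i$, deleted or not, put
$$X_t(i)=q_t^{1-k}\sum_{e\ni i,\ e\setminus\{i\}\subset V_t}p_e,\qquad\epsilon_t=n^{-\kappa/4}q_t^{-8k}.$$
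Stop if $|X_t(i)-1|>\epsilon_t$ for some $i$.

Before stopping, the total available weight is $(1\pm\epsilon_t)nq_t^k/k$. By the codegree bound, the next edge meets a given set of $j\le k$ surviving vertices with probability
$$(1\pm3\epsilon_t)\frac{jk}{nq_t}.\tag{A8}$$
Taking $j=k-1$, the conditional drift of $X_t(i)$ is at most $4k^2\epsilon_t/(nq_t)$ in absolute value. The accumulated drift up to time $t$ is therefore at most
$$4kn^{-\kappa/4}\int_{q_t}^1q^{-8k-1}\,dq\le\epsilon_t/2.$$

In one step, the sum defining $X_t(i)$ falls by at most $kn^{-\kappa}$, and by at most $C/n$ in conditional mean. Hence the increment bound $R$ and the total conditional variance $V$ of the stopped martingale part are both at most $n^{-\kappa}\ell^C$. Freedman's (1975) inequality bounds the probability of a deviation $y$ at any time by $2\exp\{-y^2/(2V+2Ry)\}$. Take $y=n^{-\kappa/4}/4$ and sum over $i$. With probability at least $1-1/n$, the process completes $t^*$ steps without stopping. Define $\mathcal M$ by conditioning on this event.

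By (A8) with $j=k$, an edge survives $t$ unstopped steps with probability at most $(1+n^{-c})q_t^k$. It is therefore chosen at any given step with probability at most $(1+n^{-c})kp_e/n$. Summing over the steps gives the first bound.

Summing over the orderings of $m$ gives
$$\Pr(\mathcal M=m)\le2\,t^*!\,\prod_{e\in m}p_e\prod_{t<t^*}\frac{k}{(1-\epsilon_t)nq_t^k}.$$
Stirling's formula and $\int_0^1\log q\,dq=-1$ give the second bound. ∎

### A.6 A sharp lower bound for the marginal likelihood

Let $Z_i$ be the data of cluster $i$, with true law $P_1$. Let $Q_j$ be the law of $j$ clusters whose individuals all share one coefficient vector drawn from $\mathrm N(0,\Sigma_n)$. Put
$$W_j=\frac{dQ_j}{dP_1^{\otimes j}},\qquad\Psi(\pi)=\prod_{B\in\pi}\alpha\,(|B|-1)!\,W_{|B|}(Z_B).$$

**Lemma 3.** *Under the assumptions of Theorem 3, for fixed $\alpha$ and also for $\alpha=n$,*
$$\log\sum_\pi\Psi(\pi)\ge\frac nk\big\{\log\alpha+(k-1)(\ell-1)-J_k(b)\big\}-o_{\mathbb P}(n).$$

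*Proof. Step 1: a law for one class.* Let $f=d\gamma_k/dR_k$ and fix a small $\epsilon>0$. Draw $(\theta,s_1,\ldots,s_k)$ from $\gamma_k$. Identifying laws with their densities, retain the draw with probability
$$(1-\ell^{-2})\prod_i\min\{1,\mu_n(s_i)/\mu(s_i)\}.$$
Complete each design from its conditional law given $s_i$, and generate outcomes with the common coefficient $\theta+b_n-b$. Discard the result unless all of the following hold:

1. $f\le n^\epsilon$ and $|\theta|^2\le\epsilon\ell$.
2. Any $r$ of $x_1,\ldots,x_k$ form a matrix with least singular value at least $n^{-\epsilon}$.
3. Every cluster has $S_i\succeq c_0I$ and $|\hat\eta_i|^2\le\epsilon\ell$.

Let $\Gamma$ be the resulting sub-probability law of $(Z_1,\ldots,Z_k)$, and let $1-\delta$ be its mass. It is symmetric, and each one-cluster marginal is at most $(1-\ell^{-2})P_1$.

Conditions 1 and 2 fail on a set $E$ with $R_k(E)\le n^{-c}$. For condition 2 this uses the bounded density and bounded support of $\mu$. Since $\log f$ is $\gamma_k$-integrable,
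$$\gamma_k(E)\le n^{c/2}R_k(E)+\gamma_k(\log f>c\ell/2)=o(1/\ell).$$
Condition 3 fails with $P_1$-probability at most $n^{-c}$. Together with Assumption 3, this gives $\ell^{-2}\le\delta=o(1/\ell)$.

Before the coefficient is integrated out, the retained law has density at most $f\exp\{o(1)(1+|\theta|^2)\}$ with respect to the joint law that defines $Q_k$. Hence $\varphi=\log(d\Gamma/dQ_k)\le2\epsilon\ell$. Jensen's inequality and dominated convergence give $\int\varphi\,d\Gamma\le J_k(b)+o(1)$. Replacing $\varphi$ by $\bar\varphi=\max(\varphi,-\ell)$ adds at most $e^{-\ell}$ to the integral. Thus
$$|\bar\varphi|\le\ell,\qquad\int\bar\varphi\,d\Gamma\le J_k(b)+o(1).\tag{A9}$$

*Step 2: bounds on the marginals.* Let $g'=d\Gamma/dP_1^{\otimes k}$, and let $g_j'$ be its $j$-cluster marginal. Then $g_j'\le n^{2\epsilon}W_j$. By sufficiency, $W_j$ is a ratio of Gaussian densities of $(\hat\eta_1,\ldots,\hat\eta_j)$.

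On the support of $g_j'$, the denominator is at least $cn^{-C\epsilon}$, by (A2) and condition 3. The covariance in the numerator is at least $c(\mathbf L\mathbf L^\top+N^{-1}I)$, where $\mathbf L$ stacks $L_1,\ldots,L_j$. By condition 2 and $k\ge r$, the matrix $\mathbf L$ has $jd-D_j$ singular values of size at least $n^{-\epsilon}$. Since $\lambda<\lambda_k\le\lambda_j$, for small $\epsilon$ we obtain
$$g_j'\le n^{C\epsilon}N^{D_j/2}\le n^{j-1-c},\qquad2\le j\le k.$$

To restore the missing mass, put $g''=\delta^{1-k}\prod_{i=1}^k\{1-g_1'(Z_i)\}$ and $g=g'+g''$. The marginals of $g''$ are at most $\ell^{2k}$. So for some $\kappa\in(0,1)$,
$$g_1=1,\qquad g_j\le n^{j-1-\kappa}\quad(2\le j\le k).\tag{A10}$$

*Step 3: the hypergraph.* On each set $e$ of $k$ clusters, place a *real* edge of weight $g'(Z_e)/\binom{n-1}{k-1}$ and a *dummy* edge of weight $g''(Z_e)/\binom{n-1}{k-1}$. Let $a_e=\{g(Z_e)+1\}/\binom{n-1}{k-1}$. For any vertex set $U$ of bounded size and any $i\in U$, (A10) gives
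$$\sum_{e:\,|e\cap U|\ge2}\mathbb E(a_e\mid Z_U)\le Cn^{-\kappa},\qquad\sum_{e\ni i}\mathbb E(a_e\mid Z_U)\le C.$$
Integrating out one edge at a time, the $m$th moment of a codegree is at most $C_mn^{-\kappa m}$.

Next expand the $2m$th moment of $\deg(i)-1=\sum_{e\ni i}\{g(Z_e)-1\}/\binom{n-1}{k-1}$. Because $g_1=1$, a term vanishes if one of its edges meets the others only in $i$. In every remaining term, the edges can be ordered so that at least $m$ of them meet an earlier edge outside $i$. This moment is therefore also at most $C_mn^{-\kappa m}$.

Take $m$ large and apply Markov's inequality with a union bound. With probability tending to one, Lemma 2 applies with exponent $\kappa/4$.

*Step 4: counting partitions.* Turn a matching $m$ into a partition $\pi(m)$ by making its real edges classes and all other clusters singletons. Let $t''(m)$ be its number of dummy edges. At most $n^{kt}/t!$ matchings with $t$ dummy edges give the same partition. Therefore
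$$\sum_m\Psi\{\pi(m)\}\,n^{-kt''(m)}\le e\sum_\pi\Psi(\pi).$$
Let $\mathbb E'$ denote expectation over $\mathcal M$ given the data, and let $\mathrm{pr}$ be its probability mass function. By Jensen's inequality,
$$1+\log\sum_\pi\Psi(\pi)\ge\mathbb E'\big[\log\Psi\{\pi(\mathcal M)\}-k\ell\,t''(\mathcal M)-\log\mathrm{pr}(\mathcal M)\big].\tag{A11}$$

The total dummy weight has mean $n\delta/k$. By Lemma 2, $\mathbb E't''(\mathcal M)$ and the expected number of singletons are both $o_{\mathbb P}(n/\ell)$. With probability tending to one, $\log W_1(Z_i)\ge-C(1+|\hat\eta_i|^2)\ge-C\ell$ for all $i$. Singletons and the penalty on dummy edges thus cost $o_{\mathbb P}(n)$ in (A11).

Insert the second bound of Lemma 2 into (A11). A dummy edge contributes $-\log p_e\ge0$. A real edge contributes
$$\log\frac{\alpha\,(k-1)!\,W_k(Z_e)}{p_e}\ge\log\alpha+(k-1)\ell-\bar\varphi(Z_e)-o(1).$$

It remains to sum $\bar\varphi$. The first bound of Lemma 2 and the value of $t^*$ give $\sum_e|\Pr(e\in\mathcal M)-p_e|=O(n/\ell^2)$. Hence
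$$\mathbb E'\sum_{e\in\mathcal M,\ \rm real}\bar\varphi(Z_e)=\sum_{e\ \rm real}p_e\bar\varphi(Z_e)+O(n/\ell).$$
The sum on the right has mean $(n/k)\int\bar\varphi\,d\Gamma$. Its variance is at most $2\ell^2\sum_i\mathbb E\deg(i)^2=O(n\ell^2)$. The lemma now follows from (A9) and (A11). ∎

### A.7 Proof of Theorem 3

Restricting to collapsed configurations gives $\mathcal L_n\ge n^{-C}\sum_\pi\Psi(\pi)/\alpha^{(n)}$. By Lemma 3,
$$\log\mathcal L_n\ge\frac nk\{\log(e\alpha/n)-J_k(b)\}-o_{\mathbb P}(n).\tag{A12}$$

*Step 1: class sizes.* Let $m_j$ count the classes of size $j$. By (A3), a profile $(m_1,\ldots,m_n)$ has prior probability $\{n!/\alpha^{(n)}\}\prod_j(\alpha/j)^{m_j}/m_j!$. Summing over the counts with $j>k$ gives
$$\log\mathbb M(m_1,\ldots,m_k)\le-\ell\sum_{j\le k}m_j+\sum_{j\le k}m_j\log\frac{e\alpha n}{jm_j}+O(\ell).$$
The second sum is $O(n)$. By Theorem 2(a), we may assume that at most $n^{1-c}$ clusters lie in classes larger than $k$. If $n_1$ clusters lie in smaller classes, then
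$$\sum_{j\le k}m_j\ge\frac{n-n^{1-c}}k+\frac{n_1}{k(k-1)}.$$
There are polynomially many vectors $(m_1,\ldots,m_k)$. So (A1) and (A12) show that $\{n_1>Cn/\ell\}$ is negligible, which proves the claim about class sizes. The remaining partitions have total prior probability at most
$$\exp\{(n/k)\log(e\alpha/n)+o(n)\}.\tag{A13}$$

*Step 2: classes of other sizes.* Classes larger than $k$ contribute at most $n^{-c}\ell^3$ to $\bar\theta$.

Consider any collection of classes of size at most $k$, containing $n'$ clusters in all. Given all ties, their contribution to $v^\top\bar\theta$ is a weighted sum of independent copies of $v^\top[\theta]$. The weights are at most $k/n$ and sum to $n'/n$. Each copy is symmetric and no larger in absolute value than the Gaussian variable $v^\top\theta$. Given $\pi$, the contribution therefore exceeds $y>0$ with $\mathbb M$-probability at most
$$\exp\Big\{-\frac{n^2y^2}{2kn'\,v^\top\Sigma_nv}\Big\}.\tag{A14}$$
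For $n'\le Cn/\ell$ this is at most $e^{-cn\ell}$. By (A1), (A12) and (A13), the smaller classes can also be ignored.

It remains to study $\tilde\theta$, the average of $[\theta_{ij}]$ over the classes of size $k$.

*Step 3: one class under the prior.* Let $P^*$ be the law of $(s,L_sb+u)$ for $(s,u)\sim\mu\otimes\mathrm N(0,\Omega)$. Put $\hat\sigma_i^2=N^{-1}\sum_j(Y_{ij}-w_{ij}^\top\hat\eta_i)^2$. Call a cluster *typical* if $S_i\succeq c_0I$ and $\hat\sigma_i^2\le1+N^{-1/4}$.

Let $T$ be the event that all clusters are typical and the empirical law of $(s_i,\hat\eta_i)$ is within Prokhorov distance $\epsilon_n$ of $P^*$. If $\epsilon_n\to0$ slowly enough, then $\mathbb P(T)\to1$.

Consider one class $B$ of size $k$ under $\mathbb M$. Let $m_F$ and $V_F$ be the mean and covariance of $\theta$ under its measure $F$, and let $\bar\theta_B$ be its trimmed average. Add an auxiliary draw $\theta^\circ\sim F$. For every $\beta$,
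$$(\theta^\circ,s_1,\ldots,s_k)\sim\mathrm N(0,\Sigma_n)\otimes\mu_n^{\otimes k}.$$
We have $\mathbb E\int|\theta|^4dF\le C$. So Chebyshev's inequality gives, uniformly in $\beta$ and on the event that all $S_i\succeq c_0I$,
$$\hat\eta_i=L_im_F+o_{\mathbb M}(1),\qquad\bar\theta_B=m_F+o_{\mathbb M}(1),\qquad\hat\sigma_i^2=1+\mathrm{tr}(S_iL_iV_FL_i^\top)+o_{\mathbb M}(1).$$

On the event that all members are typical, this forces $\sum_i\mathrm{tr}(L_iV_FL_i^\top)\to0$ in probability. Since $k\ge r$, Assumption 3 keeps the least eigenvalue of $\sum_iL_i^\top L_i$ away from zero in probability. Hence $\mathrm{tr}\,V_F\to0$. On this event we therefore have
$$\bar\theta_B-\theta^\circ\to0,\qquad\hat\eta_i-L_i\theta^\circ\to0\tag{A15}$$
in probability.

*Step 4: conditioning.* We follow the method of Csiszár (1984). Fix a unit vector $v$ and $\epsilon>0$, and let $E=\{v^\top\tilde\theta\ge v^\top\theta_k^*(b)+\epsilon\}$. We claim that for some $c>0$ and all large $n$,
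$$\mathbb M(E\cap T\mid\pi,\beta)\le\exp[-(n/k)\{J_k(b)+c\}],\tag{A16}$$
uniformly over $\beta$ and the partitions left by Step 1.

Suppose not, and take a sequence $(\pi_n,\beta_n)$ for which the probability is at least $\exp\{-nJ_k(b)/k-o(n)\}$. Condition further on $E\cap T$. Let $\nu_n$ be the law of a uniformly chosen class of size $k$, with its members in random order. The classes are independent before this conditioning. By superadditivity and convexity, the divergence of $\nu_n$ from the class law in Step 3 is at most $J_k(b)+o(1)$.

Bounded divergence preserves tightness and convergence in probability, so (A15) holds under $\nu_n$. Along a subsequence, the $\nu_n$-law of $(\theta^\circ,s_1,\ldots,s_k)$ converges to some $\gamma$. The definition of $T$ and (A15) give $\gamma\in\mathcal C_k(b)$. Joint lower semicontinuity gives $\mathrm{KL}(\gamma\,\|\,R_k)\le J_k(b)$. Thus $\gamma=\gamma_k$.

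Under the prior, Jensen's inequality gives $\mathbb E\exp(c|\bar\theta_B|^2)\le C$. The divergence bound then implies $\mathbb E_{\nu_n}|\bar\theta_B|^2\le C$. By uniform integrability, $\mathbb E_{\nu_n}\bar\theta_B\to\theta_k^*(b)$. This contradicts the definition of $E$ and proves (A16).

Multiply (A16) by (A13), and compare with (A12) using (A1). This shows that $E$ is negligible. Letting $v$ run over the signed coordinate vectors completes the proof. ∎

### A.8 Proof of Proposition 2

Restrict $\alpha$ to $[n,n+1]$. This interval has prior mass at least $e^{-Cn}$, and on it $\alpha^{(n)}\le(2n+1)^n$. Since $\Psi$ increases with $\alpha$, Lemma 3 gives
$$\log\mathcal L_n\ge-nJ_k(b)/k-Cn$$
with probability tending to one. Here and below, $C$ does not depend on $t$.

In (A5), use the law $\gamma^0$ with $\zeta_0$ chosen so that $v^\top\mathbb E\vartheta=-2$. For $b=b^0+t\Sigma v$ this gives
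$$J_k(b)\le\frac{(v^\top b)^2}{2v^\top\Sigma v}-2t+C.$$

By (A14), the event $\{v^\top\bar\theta\ge v^\top b-1\}$, restricted to the partitions of Theorem 2(a), has prior probability at most
$$\exp\Big[-\frac nk\Big\{\frac{(v^\top b-1)^2}{2v^\top\Sigma v}-o(1)\Big\}\Big]\le\exp\Big[-\frac nk\Big\{\frac{(v^\top b)^2}{2v^\top\Sigma v}-t-C\Big\}\Big].$$
The right side of (A1) is thus at most $\exp\{-n(t-C)/k\}$, which tends to zero for large $t$. ∎

### A.9 Proof of Theorem 4

Lemma 1 holds under (3). In its proof, require in addition that $|\xi-b_{n,x}|\le1/(nN)$, at a cost of $n^{-C}$, and place the atoms near $(0,b_{n,z})+u_i$.

The proof of Theorem 1 uses only that lemma and the prior independence of coefficients and design. For $\lambda<2/d$ it shows that $\bar\theta_s\to b_s$ and that a vanishing fraction of the coefficients is trimmed. Since $\theta_{ij,s}=\xi_s$, this proves the claim in that range.

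Now let $\lambda>2/d$. Step 2 of Section A.3 applies unchanged. The construction in Step 3 of that section gives $\theta^\dagger_s=\xi_s+O(N^{-1/2})$. So any two well-fitted members of a class satisfy
$$|\hat\eta_i-\hat\eta_{i'}-(L_i-L_{i'})(\xi,0)|\le5\rho.\tag{A17}$$

Choose $\epsilon$ so small that $n^2\rho^d\le n^{1-2c}$, and put $t=\lceil n^{1-c}\rceil$. Fix $\xi$. By (A2), the conditional probability that $t$ disjoint pairs satisfy (A17), with $6\rho$ in place of $5\rho$, is at most
$$(Cn^2\rho^d)^t/t!\le(Cn^{-c})^t.$$
A union bound over a net of polynomial size rules out $t$ disjoint pairs satisfying (A17) for every $\xi$ in the prior ball. Outside a negligible event, all but $O(n^{1-c'})$ clusters are therefore singletons, for some $c'>0$. By (A3), such partitions have total prior probability $e^{o(n)}p_0$, where $p_0$ is the probability that all classes are singletons.

Let $R^\xi$ be the law of $(s,L_s(\xi,0)+\theta')$ for $(s,\theta')\sim\mu\otimes\mathrm N(0,\tau^2I_d)$. Put $J(\xi)=\mathrm{KL}(P^*\,\|\,R^\xi)$. The Gaussian divergence formula and Assumption 1 give
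$$J(\xi)-J(b_x)=\frac1{2\tau^2}\int\{x^\top(\xi-b_x)\}^2d\mu\ \ge\ c\,|\xi-b_x|^2.\tag{A18}$$

Restrict the prior to collapsed singletons and $|\xi-b_{n,x}|\le1/n$. The law of large numbers then gives
$$\mathcal L_n\ge p_0\exp\{-nJ(b_x)-o_{\mathbb P}(n)\}.$$

For the upper bound, take any of the partitions above, any $\beta_n$ and any sequence $\xi_n\to\xi$. Step 3 of Section A.7 holds conditionally on $\xi_n$ with $k=1$. Its rank condition is not needed, because now $\mathrm{tr}\,V_F=\mathrm{tr}(L_iV_FL_i^\top)$.

Condition on the event $T$ of that step, and suppose that its probability is at least $e^{-Cn}$. As in Step 4 of Section A.7, the law of $(s_i,L_i\theta^\circ)$ for a random singleton converges to $P^*$, whereas its prior law converges to $R^\xi$. Superadditivity and lower semicontinuity give
$$\liminf_n\Big\{-\frac1n\log\mathbb M(T\mid\pi_n,\beta_n,\xi_n)\Big\}\ge J(\xi).$$
By compactness of the prior ball, (A18) and (A1), the event $\{|\xi-b_x|\ge\epsilon\}$ is negligible for every $\epsilon>0$. ∎
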